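# Dirichlet Bayes estimation of power series mixtures: penalized likelihood and exact minimax risk under a growing prior precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior mean of the mixing distribution in a mixture of power series distributions (PSD's), under a Dirichlet prior with nonatomic prior guess $G_0$ and precision $w\ge2$. We first prove that, for every sample, this estimator maximizes a concave penalized log-likelihood up to an explicit error which does not depend on $w$. The model need not be well specified.

We then let $w$ grow faster than every power of $\ln n$ and more slowly than every power of $n$. Suppose that the parameter interval is compact and inside the interval of convergence, and that the series and $G_0$ are regular. The Bayesian estimator of the log mixing density then attains the asymptotic minimax $L^2(G_0)$ risk, constant included, simultaneously over a scale of Sobolev balls of all orders $s>1/2$ and all radii. Over these balls it estimates the mixing distribution function strictly faster than the maximum likelihood estimator, and its fitted probabilities are asymptotically equivalent to the observed frequencies. For Poisson mixtures on the half-line we obtain adaptive minimax rates over Hölder classes of densities comparable to a gamma prior guess.

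## 1 Introduction

Dirichlet priors have been used for mixing distributions since Antoniak (1974). The posterior mean has a density, which the maximum likelihood estimator (MLE) does not. However, it is a sum over all the partitions of the sample, and its accuracy is hard to read from this form.

Let $p_\theta(k)$, $k\in\mathbb N_0$, $\theta\in\Theta$, be a family of PSD's, and write $p_Q=\int p_\theta\,Q(d\theta)$. The Bayesian model is

$$X_i\mid\theta_i\sim p_{\theta_i},\qquad \theta_i\mid G\sim G,\qquad G\sim\mathcal Di(wG_0),\tag{1.1}$$

where the pairs $(X_i,\theta_i)$, $i\le n$, are independent given $G$. Our object is the Bayesian estimator $\hat Q_B=E[G\mid X_1^n]$ and its density $\hat h=d\hat Q_B/dG_0$.

Patilea, Rolin (1995) (PR (1995) below) replaced $\hat Q_B$ by a tractable finite mixture of conjugate priors. They showed that this substitute is an asymptotic maximum likelihood estimator (AMLE), that is, its average log-likelihood comes within $o(1)$ of the maximum. They asked how its speed of convergence compares with that of the MLE, and conjectured that it estimates the probabilities of the counts as efficiently. We treat these questions for the Bayesian estimator itself, with a growing precision, and we compare it with all other estimators.

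Rates for mixing densities in these models were obtained by Zhang (1995), Hengartner (1997) and Comte, Genon-Catalot (2015), using kernel and projection estimators. The closest work is Roueff, Rydén (2005). They prove rate optimality of projection estimators for PSD's on a compact interval, and exact asymptotic minimaxity in the Poisson case, for the $L^2$ loss on the density. These estimators need not be probability densities.

For Dirichlet priors, Nguyen (2013) and Ascolani (2026) give Wasserstein rates for the discrete measure $G$. To recover a density one usually adds a smoothing kernel to the model, as Sarkar et al. (2013) do in Bayesian deconvolution and Kim (2026) does for the MLE. No kernel is added here.

In section 2 we show that $\hat Q_B$ nearly maximizes the log-likelihood plus $w\int\ln(dQ/dG_0)\,dG_0$. This penalty is known as the large deviation rate of the Dirichlet process (Lynch, Sethuraman (1987)), and Perrault et al. (2024) prove a corresponding nonasymptotic upper bound. Gamboa, Gassiat (1997) relate such entropies to Bayesian solutions of moment problems. We need a matching lower bound on the marginal likelihood, uniform in $w$ and valid when the number of distinct observations grows. We obtain it by combining the capacity method of Gurvits (2008), in the form used by Brändén, Leake, Pak (2023), with the root counting by which Simar (1976) and PR (1995) bound the support of the MLE.

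In section 3 we deduce an oracle inequality with leading constant one. Under the hypotheses *H1–H3* stated there, it gives the main result, Theorem 3.5: the estimator $\hat h$ is exactly asymptotically minimax for the $L^2(G_0)$ loss on the log density, without knowledge of the order $s>1/2$ or of the radius of the Sobolev ball. For a finite radius of convergence, as in the negative binomial family, we know of no earlier exact minimax constant. Section 4 contains the comparison with the MLE. The lemmas are proved in the Appendix.

## 2 The Bayesian estimator as a penalized AMLE

Let $a(\theta)=\sum_{k\ge0}a_k\theta^k$, with $a_0=1$, all $a_k>0$, and radius of convergence $R\in(0,\infty]$. Put $p_\theta(k)=a_k\theta^k/a(\theta)$. The set $\Theta$ is either $[0,\rho]$ with $0<\rho<R$, or $[0,R)$ with $a(\theta)\to\infty$ as $\theta\uparrow R$. Throughout, $G_0$ is nonatomic, $w\ge2$ and $n\ge3$.

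A $G_0$-null set is almost surely $G$-null, so $\hat h$ exists. By conjugacy,

$$(w+n)\,\hat Q_B=wG_0+\sum_{i=1}^nP(\theta_i\in\cdot\mid X_1^n),\tag{2.1}$$

and therefore $\hat h\ge w/(w+n)\ge1/n$.

Denote by $M_n$ the largest observation and by $p_n=(p_{n,k})_{k\ge 0}$ the observed frequencies. Let $Y_1,\dots,Y_K$, $K=K(n)$, be the distinct observations, with multiplicities $n_1,\dots,n_K$. For a probability $Q$ on $\Theta$, let $g_Q$ be the density of its absolutely continuous part with respect to $G_0$. Define

$$\bar L_n(Q)=\sum_kp_{n,k}\ln p_Q(k),\qquad \mathcal L_n(Q)=n\bar L_n(Q)+w\int\ln g_Q\,dG_0 .$$

The marginal likelihood in (1.1) is the prior expectation $Z_n=E\exp(n\bar L_n(G))$. Finally put $v(\theta)=(p_\theta(Y_l))_{l\le K}$ and

$$N(\theta)=\{\theta'\in\Theta: v(\theta')\ge e^{-1/n}v(\theta)\text{ coordinatewise}\},\qquad \eta_n=\inf_{\theta\in\Theta}G_0(N(\theta)),$$

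$$r_n=K(n)\,[\,8\ln(2n)-\ln\eta_n\,].\tag{2.2}$$

In the settings of section 3, $E r_n=O(\ln^2n)$.

Two lemmas are needed. The first reverses a Chernoff bound. The second discretizes the penalty, and concerns the functions $\varphi_z(\theta)=1-\langle z,v(\theta)\rangle$, $z\in(0,\infty)^K$.

**LEMMA 2.1** *Let $U=y+\sum_{j=1}^JE_jv_j$, where $J\ge1$, $y\in[0,\infty)^K$, $v_j\in(0,\infty)^K$ and the $E_j$ are independent standard exponential variables. Then*

$$E\prod_{l=1}^K\frac{U_l^{n_l}}{n_l!}\ \ge\ [e(n+1)]^{-K}\inf_{z\in(0,\infty)^K}\frac{Ee^{\langle z,U\rangle}}{\prod_lz_l^{n_l}}.$$

**LEMMA 2.2** *a) For $c\in[0,1)$, the equation $\varphi_z=c$ has at most $2K$ roots in $(0,R)$.*

*b) Let the intervals $I_1,\dots,I_J$ partition $\Theta$, with $G_0(I_j)=1/J$. If $\varphi_z\ge1/(n+1)$ on $\Theta$, then*

$$\sum_{j=1}^J\ln\sup_{I_j}\varphi_z\le J\int\ln\varphi_z\,dG_0+2K\ln(n+1).$$

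**THEOREM 2.3** *For every sample and every $w\ge2$,*

$$\sup_Q\mathcal L_n(Q)-r_n\ \le\ \ln Z_n\ \le\ \mathcal L_n(\hat Q_B).\tag{2.3}$$

**Proof:** Write $G=\Gamma/\Gamma(\Theta)$, where $\Gamma$ is a gamma process with shape measure $wG_0$. The total mass $\Gamma(\Theta)$ has the gamma law of shape $w$ and is independent of $G$.

*The upper bound.* Let $E_n$ denote expectation under the law of $\Gamma$ reweighted by $\exp(n\bar L_n(G))/Z_n$. Then $E_n\Gamma=w\hat Q_B$. The function $f=1-1/\hat h$ is bounded and smaller than one, and $\int f\,d\hat Q_B=0$. The Laplace functional of $\Gamma$ and Jensen's inequality give

$$w\int\ln\hat h\,dG_0=\ln Ee^{\int f d\Gamma}\ge E_n\Big[\int f\,d\Gamma+\ln Z_n-n\bar L_n(G)\Big]\ge\ln Z_n-n\bar L_n(\hat Q_B).$$

The last step uses the concavity of $\bar L_n$.

*The lower bound.* We may assume $\eta_n>0$. Put

$$T=E\prod_l\frac{\big(\int p_\theta(Y_l)\,\Gamma(d\theta)\big)^{n_l}}{n_l!}=Z_n\,\frac{w(w+1)\cdots(w+n-1)}{\prod_ln_l!}.\tag{2.4}$$

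Let $J=\lfloor w\rfloor-1$. We can realize $\Gamma\ge\Gamma_0+\Gamma_1+\dots+\Gamma_K$ with independent gamma processes, where $\Gamma_0$ has shape $JG_0$ and the others have shape $G_0/K$. With the intervals of Lemma 2.2, write $\Gamma_0=\sum_jE_jH_j$. Here $H_j$ is a random probability on $I_j$, and the $E_j$ are independent standard exponentials, independent of the $H_j$.

Condition on the $H_j$ and put $v_j=\int v\,dH_j$, which is almost surely in $(0,\infty)^K$. The function

$$\Phi(z)=-\sum_j\ln(1-\langle z,v_j\rangle)-\sum_ln_l\ln z_l$$

is convex on the bounded open set where it is defined, and tends to infinity at its boundary. Let $z^*$ minimize it under the constraints $\varphi_z(\theta)\ge0$, $\theta\in\Theta$. The set $v(\Theta)\cup\{0\}$ is compact, and small $z$ satisfy the constraints strictly. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones,

$$-\nabla\Phi(z^*)=y=\sum_{i=1}^Ks_i\,v(\vartheta_i),\qquad s_i\ge0,\qquad s_i\,\varphi_{z^*}(\vartheta_i)=0,$$

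for some $\vartheta_i\in\Theta$. Thus $z^*$ is an unconstrained minimizer of $\Phi(z)+\langle z,y\rangle$. Moreover

$$S:=\sum_is_i=\langle z^*,y\rangle=-\langle z^*,\nabla\Phi(z^*)\rangle\le n .$$

By Jensen's inequality, a gamma variable of shape $b\le1$ exceeds $x\ge0$ with probability at least $be^{-x}/(1+x)$. Also $\prod_i(1+s_i)\le(1+n/K)^K$. Hence the event

$$\{\Gamma_i(N(\vartheta_i))\ge s_i,\ i=1,\dots,K\}$$

has probability at least $e^{-S}(\eta_n/(2n))^K$. On this event $\int v\,d\Gamma\ge e^{-1/n}(y+\sum_jE_jv_j)$. The infimum in Lemma 2.1 equals $\exp(\Phi(z^*)+S)$. So the conditional expectation of the product in (2.4) is at least

$$e^{-1}\Big(\frac{\eta_n}{2n\,e(n+1)}\Big)^K e^{\Phi(z^*)}.\tag{2.5}$$

Put $z=nz^*/(n+1)$. Then $\varphi_z\ge\varphi_{z^*}$ and $\varphi_z\ge1/(n+1)$. Since $1-\langle z^*,v_j\rangle\le\sup_{I_j}\varphi_z$ and $w-J<2$, Lemma 2.2 gives

$$\Phi(z^*)\ge-w\int\ln\varphi_z\,dG_0-\sum_ln_l\ln z_l-1-(2K+2)\ln(n+1).\tag{2.6}$$

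For any $Q$, the inequality $\ln x\le x-1$ gives

$$w\int\ln\frac{(w+n)\varphi_zg_Q}{w}\,dG_0+\sum_ln_l\ln\frac{(w+n)z_l\,p_Q(Y_l)}{n_l}\le(w+n)\int(\varphi_z+\langle z,v\rangle)\,dQ-w-n=0.$$

Consequently the first two terms on the right of (2.6) add up to at least $\mathcal L_n(Q)+c_n$, where

$$c_n=(w+n)\ln(w+n)-w\ln w-\sum_ln_l\ln n_l .$$

The resulting bound for (2.5) does not depend on the $H_j$, so it holds for $T$.

Finally, comparing the sums of logarithms in (2.4) with integrals gives $\ln Z_n\ge\ln T-c_n+K$. Altogether,

$$\ln Z_n\ge\mathcal L_n(Q)-2-K\ln(2n/\eta_n)-(3K+2)\ln(n+1)\ge\mathcal L_n(Q)-r_n .$$

Q.E.D.

Two consequences are immediate. First, let $Q$ also maximize $\mathcal L_n$ to within $r_n$. Evaluating $\mathcal L_n$ at $(Q+\hat Q_B)/2$ gives

$$\int\ln\cosh\Big(\tfrac12\ln\frac{g_Q}{\hat h}\Big)\,dG_0\le\frac{r_n}{w}.$$

Thus a concave maximization approximates the Bayesian estimator whenever $w$ is large compared with $r_n$.

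Second, evaluate $\mathcal L_n$ at $(nQ+wG_0)/(w+n)$ and use $\int\ln\hat h\,dG_0\le0$. This gives

$$\sup_Q\bar L_n(Q)-\bar L_n(\hat Q_B)\le\frac{r_n+w+w\ln(1+n/w)}{n}.$$

So $\hat Q_B$ is an AMLE if $w/n\to0$ and $r_n/n\to0$ almost surely. Neither consequence requires the data to come from a mixture.

## 3 Minimax estimation of PSD's mixtures

From now on the observations are independent with law $q=p_{Q_0}$, where

$$Q_0=hG_0,\qquad 1/B\le h\le B.\tag{3.1}$$

Write $E_\theta f=\sum_kf(k)p_\theta(k)$ and $E_qf=\sum_kf(k)q_k$. We use the Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|_{\ell^2}$ and the Kullback–Leibler divergence $KL(p,q)\ge d^2(p,q)$. Define

$$D(u)=(\ln u)^2\ \text{ for }u\le1,\qquad D(u)=(u-1)^2/u\ \text{ for }u\ge1,\qquad \mathcal D_n=\int D(\hat h/h)\,dG_0 .$$

The elementary inequalities

$$\max\{(\ln u)^2,(\sqrt u-1)^2\}\le D(u)\le\frac{(u-1)^2}{u},\qquad |u-1|\le\sqrt{D(u)}+D(u)\tag{3.2}$$

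imply

$$\|\ln\hat h-\ln h\|^2_{L^2(G_0)}\le\mathcal D_n,\qquad \|\hat h-h\|_{L^1(G_0)}^2\le4B\,\mathcal D_n.\tag{3.3}$$

The next result bounds $\mathcal D_n$ by the relative error $\xi$ made in approximating $1/h$ by a function $E_\theta f$. The sequence $f_1$ is needed only for unbounded $\Theta$. Put

$$\lambda_n=\ln(nB),\qquad T_n=4n\,KL(p_n,q)+32\lambda_n^4\,r_n .$$

**PROPOSITION 3.1** *Assume (3.1). Let $\xi$ be a measurable function on $\Theta$ with $|\xi|\le\varepsilon$. Let $f$ and $f_1\ge0$ be bounded sequences such that $f+f_1\le n/(8w)$ and*

$$\Big|\frac{1-\xi(\theta)}{h(\theta)}-E_\theta f\Big|\le E_\theta f_1,\qquad\theta\in\Theta .$$

*Then, for every sample,*

$$(1-2\varepsilon-\lambda_n^{-2})\,\mathcal D_n+\frac n{2w}\,d^2(p_{\hat Q_B},q)\le\int\xi^2dG_0+\frac{16w}{n}E_q(f+f_1)^2+4E_qf_1+\frac{T_n}{w}.\tag{3.4}$$

**Proof:** Put $u=\hat h/h$, $p=p_{\hat Q_B}$, $d=d(p,q)$ and $\tau=1/(4\lambda_n^2)\le1/4$. Let $Q=(1-\tau^2)\hat Q_B+\tau^2Q_0$. By concavity and the triangle inequality for $d$,

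$$\tau^{-2}[\bar L_n(Q)-\bar L_n(\hat Q_B)]\ge KL(p_n,p)-KL(p_n,q)\ge d^2/2-2KL(p_n,q).$$

Theorem 2.3 gives $\mathcal L_n(Q)-\mathcal L_n(\hat Q_B)\le r_n$. Therefore

$$\tau^{-2}\int\ln(1-\tau^2+\tau^2/u)\,dG_0+\frac n{2w}d^2\le\frac{T_n}{2w}.\tag{3.5}$$

Let $f_2=f+f_1$. Using $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$, we get

$$\begin{aligned}\int(1-\xi)(u-1)\,dG_0&=\int\frac{1-\xi}{h}\,d(\hat Q_B-Q_0)\le\sum_kf_2(k)(p(k)-q_k)+2E_qf_1\\&\le\frac n{4w}d^2+\frac{8w}{n}E_qf_2^2+2E_qf_1.\end{aligned}\tag{3.6}$$

The integrands on the left of (3.5) and (3.6) add up to $\psi(u)-\xi(u-1)$, where

$$\psi(u)=\tau^{-2}\ln(1-\tau^2+\tau^2/u)+u-1 .$$

For $u\ge\tau$, the inequality $\ln(1+x)\ge x/(1+x)$ gives

$$\psi(u)\ge\frac{(1-\tau^2)(u-1)^2}{u+\tau^2(1-u)}\ge(1-\tau)\frac{(u-1)^2}{u}\ge(1-\tau)D(u).$$

The function $\psi$ decreases on $(0,1)$, and $u\ge e^{-\lambda_n}$ by (2.1). So for $u<\tau$ we also have

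$$\psi(u)\ge(1-\tau)^3/\tau\ge(1-\tau)\lambda_n^2\ge(1-\tau)D(u).$$

By (3.2), $|\xi(u-1)|\le\xi^2/2+(1/2+\varepsilon)D(u)$. Hence

$$\psi(u)-\xi(u-1)\ge(1/2-\varepsilon-\tau)D(u)-\xi^2/2 .$$

Add (3.5) and (3.6), and multiply by two.

Q.E.D.

For the exact minimax result we assume the following.

**H1:** *$\Theta=[0,\rho]$ with $\rho<R$, and either (i) $R<\infty$ and $a_k^{1/k}\to1/R$, or (ii) $R=\infty$ and $-\ln a_k\sim\nu^{-1}k\ln k$ for some $\nu>0$.*

**H2:** *$G_0$ has density $\theta^\alpha(\rho-\theta)^\beta g(\theta)$, where $\alpha,\beta\ge-1/2$ and $g$ is positive and $C^\infty$ on $[0,\rho]$.*

**H3:** *$w=w_n$ satisfies $\ln w_n/\ln\ln n\to\infty$ and $\ln w_n/\ln n\to0$.*

The negative binomial family satisfies (i). The Poisson and Hermite families satisfy (ii), with $\nu=1$ and $\nu=2$. Condition *H2* covers the uniform law and the conjugate priors of shape at least $1/2$. An example for *H3* is $w_n=\exp\sqrt{\ln n}$.

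We introduce a coordinate $x:\Theta\to[-1,1]$ and a resolution $m_n$. In case (ii) let

$$x(\theta)=2\theta/\rho-1,\qquad m_n=\frac{\nu\ln n}{\ln\ln n}.$$

In case (i), the disc $\{|z|<\sqrt{\rho R}\}$ slit along $[0,\rho]$ is a Grötzsch ring. It is conformally equivalent to the annulus $\{1<|\zeta|<e^\kappa\}$, where

$$\kappa=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\rho/R})}{\mathbf K(\sqrt{\rho/R})},\qquad \mathbf K(k)=\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-k^2\sin^2\phi}}$$

(Lehto, Virtanen (1973), II.2). Normalize the map so that the slit corresponds to $|\zeta|=1$ and $\rho$ to $\zeta=1$. By symmetry, $x=(\zeta+1/\zeta)/2$ extends across the slit. It maps the disc conformally onto the ellipse with foci $\pm1$ and sum of semi-axes $e^\kappa$, and it maps $\Theta$ onto $[-1,1]$. In this case let

$$m_n=\frac{\ln n}{2\kappa}.$$

The role of such moduli in the approximation of analytic functions is classical (see Widom (1972)).

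In both cases we identify $\Theta$ with $[0,\pi]$ through $\cos t=x(\theta)$. Let $\gamma$ be the density of $G_0$ with respect to $dt/\pi$. By *H2*, it equals $(1+\cos t)^{\alpha+1/2}(1-\cos t)^{\beta+1/2}$ times a smooth positive function of $\cos t$. Put $\gamma^*=\max\gamma$. For $\ell=\ell_0+\sum_{j\ge1}\ell_j\sqrt2\cos jt$ define

$$|\ell|_s^2=\sum_{j\ge1}j^{2s}\ell_j^2,\qquad \mathcal W(s,L)=\Big\{h>0:\ \int h\,dG_0=1,\ |\ln h|_s\le L\Big\}.$$

For $s>1/2$, (3.1) holds on $\mathcal W(s,L)$ with a common $B$. For integer $s$, every positive density $h\in C^s[0,\rho]$ belongs to some $\mathcal W(s,L)$. Below, $C$ and $c$ are positive constants which depend neither on $n$ nor on the member of the class considered.

**LEMMA 3.2** *Assume (3.1). Suppose that H1 and H2 hold, or that the family is Poisson, $\Theta=[0,\infty)$ and $G_0$ is a gamma law. Then $Er_n\le C\ln^2n$ and $ET_n\le C\ln^6n$.*

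The next lemma shows that frequencies below $m_n$ can be estimated and frequencies above $m_n$ cannot be detected.

**LEMMA 3.3** *Assume H1 and H2, and fix $\delta\in(0,1)$.*

*a) There is $\delta'>0$ with the following property for all large $n$. For each polynomial $P$ of degree at most $(1-\delta)m_n$ with $|P|\le1$ on $[-1,1]$, there is a sequence $f$ such that*

$$\sup_\Theta|E_\theta f-P(x(\theta))|\le e^{-\delta'm_n},\qquad\sup_k|f(k)|\le n^{1-\delta'},\qquad\sup_\Theta E_\theta f^2\le n^{1-\delta'}.$$

*b) Let $\chi$ be a fixed cosine polynomial such that $\omega=a(\theta)\chi(t)/\gamma(t)$ is bounded. Let $j=\lceil(1+\delta)m_n\rceil$ and $d\Delta=\omega\cos(jt)\,dG_0$. Then $\sum_kp_\Delta(k)^2/p_{G_0}(k)=o(1/n)$.*

**LEMMA 3.4** *Fix $s>1/2$, $L>0$ and $\delta\in(0,1/2)$. For $h\in\mathcal W(s,L)$ there is a cosine polynomial $P$ of degree at most $(1-\delta)m$ such that, uniformly in $h$ as $m\to\infty$,*

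$$\sup|1-hP|\to0,\qquad\|1-hP\|_{L^2(dt/\pi)}\le(1+o(1))\,L\,[(1-2\delta)m]^{-s}.$$

**THEOREM 3.5** *Assume H1–H3. For every $s>1/2$ and $L>0$,*

$$\lim_{n\to\infty} m_n^{2s}\sup_{h\in\mathcal W(s,L)}E\|\ln\hat h-\ln h\|^2_{L^2(G_0)}=\lim_{n\to\infty} m_n^{2s}\inf_{\tilde\ell}\sup_{h\in\mathcal W(s,L)}E\|\tilde\ell-\ln h\|^2_{L^2(G_0)}=\gamma^*L^2,$$

*where the infimum is over all estimators. Moreover, $\hat h$ attains the minimax rate for the loss $\|\hat h-h\|_{L^1(G_0)}$, and this rate is $m_n^{-s}$.*

**Proof:** *Upper bound.* Take $P$ from Lemma 3.4. It is a uniformly bounded polynomial in $x$, so Lemma 3.3 a), after scaling, provides a sequence $f$. Apply Proposition 3.1 with $f_1=0$ and $\xi=1-hE_\theta f$. The condition $f\le n/(8w)$ holds for large $n$ because $w=n^{o(1)}$. We have $\sup|\xi|\to0$ and

$$\int\xi^2dG_0\le(1+o(1))\,\gamma^*L^2[(1-2\delta)m_n]^{-2s}.$$

The other terms on the right of (3.4) have expectation at most $Cwn^{-\delta'}+Cw^{-1}\ln^6n$. By *H3* this is smaller than every power of $1/\ln n$. Letting $\delta\downarrow0$, we obtain, uniformly on $\mathcal W(s,L)$,

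$$E\mathcal D_n\le(\gamma^*L^2+o(1))\,m_n^{-2s},\qquad E\,d^2(p_{\hat Q_B},q)\le Cw/n.\tag{3.7}$$

Both upper bounds now follow from (3.3).

*Lower bound.* Fix $\delta\in(0,1)$ and an integer $r>s$. Take $\chi=(\sin t)^{2N}\chi_1$, where $\chi_1$ is a cosine polynomial and $N$ is so large that $\omega=a\chi/\gamma$ is an even periodic $C^r$ function. As $\chi_1$ varies, these functions $\omega$ are dense in $L^2(0,\pi)$. We may therefore arrange that

$$\int_0^\pi\omega^2\,\frac{dt}\pi=2,\qquad\int\omega^2dG_0\ge2(1-\delta)\gamma^*.$$

With $j$ and $\Delta$ as in Lemma 3.3 b), put $\varepsilon=(1-\delta)Lj^{-s}$ and

$$h_\pm=\frac{1\pm\varepsilon\,\omega\cos jt}{1\pm\varepsilon\Delta(\Theta)}.$$

Multiplication by $\cos jt$ shifts the Fourier coefficients by $\pm j$, so $y=\pm\varepsilon\omega\cos jt$ satisfies $|y|_s\to(1-\delta)L$. The function $\ln(1+y)-y$ is $O(\varepsilon^2)$, and its $r$-th derivative is $O(\varepsilon^2j^r)$. By interpolation its seminorm $|\cdot|_s$ is $O(\varepsilon^2j^s)=o(1)$. Hence $h_\pm\in\mathcal W(s,L)$ for large $n$.

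We have $\Delta(\Theta)=\sum_kp_\Delta(k)=o(n^{-1/2})$ by Lemma 3.3 b) and the Cauchy–Schwarz inequality. The same lemma then shows that both mixed laws are at chi-square divergence $o(1/n)$ from $p_{G_0}$. So the total variation distance between the two laws of the sample tends to zero.

By the two-point inequality, the larger of the two risks of any estimator is at least

$$\frac{1-o(1)}4\,\|\ln h_+-\ln h_-\|^2_{L^2(G_0)}\ge(1-o(1))(1-\delta)\,\gamma^*\varepsilon^2 .$$

Let $\delta\downarrow0$. For the $L^1$ loss, use the same pair and $\|h_+-h_-\|_{L^1(G_0)}\ge c\varepsilon$.

Q.E.D.

Adaptation has no cost because the bias dominates the risk, as in supersmooth deconvolution (Efromovich (1997)). Proposition 3.1 also applies to the model used in the simulations of PR (1995).

**PROPOSITION 3.6** *Consider Poisson mixtures on $\Theta=[0,\infty)$ with a gamma prior guess, and assume H3. For $s,L>0$, consider the densities $h$ such that $y\mapsto\ln h(y^2)$ has Hölder norm of order $s$ (supremum norm included) at most $L$ on $\mathbb R$. Over this class the minimax squared $L^2(G_0)$ risk for $\ln h$ has order $(\ln n)^{-s}$, and $\ln\hat h$ attains this order.*

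**Proof:** Let $\sigma=\delta\sqrt{\ln n}$, with $\delta\le1/4$ to be chosen small. By Jackson's theorem on the line, $1/h(y^2)$ is uniformly within $C\sigma^{-s}$ of a bounded even entire function $F$ of exponential type $\sigma$. Bernstein's inequality gives $|F^{(2i)}(0)|\le C\sigma^{2i}$. Hence

$$f_0(k)=\sum_{i=0}^k\frac{F^{(2i)}(0)}{(2i)!}\,\frac{k!}{(k-i)!}$$

satisfies $E_\theta f_0=F(\sqrt\theta)$ and $|f_0(k)|\le Ce^{\sigma\sqrt k}$.

Put $f=f_0\mathbf 1_{\{k\le\ln n\}}$, so that $|f|\le Cn^\delta$. For $\theta\le(\ln n)/10$,

$$|E_\theta(f_0-f)|\le CE_\theta\big[e^{\delta X}\mathbf 1_{\{X>\ln n\}}\big]\le Cn^{\delta-1}e^{(e-1)\theta}\le Cn^{-1/2}.$$

Let $\xi=1-hE_\theta f$ on this range, and $\xi=0$ beyond it. Then $|\xi|\le C\sigma^{-s}$. For large $n$, the hypotheses of Proposition 3.1 hold with $f_1=C'n^\delta\mathbf 1_{\{k>(\ln n)/20\}}$ and $C'$ large. Since $q$ has an exponential tail, $E_qf_1\le n^{-c}$ if $\delta$ is small. Lemma 3.2 and *H3* now give $E\mathcal D_n\le C(\ln n)^{-s}$.

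For the lower bound, let $u_0$ be the rate of $G_0$ and take $\sigma=A\sqrt{\ln n}$. In the coordinate $y=\sqrt\theta$ put

$$d\Delta=y^{2N}e^{-(u_0+4)y^2}\cos(\sigma y)\,dy .$$

For large $N$, $d\Delta/dG_0$ has Hölder norm $O(\sigma^s)$. So the densities $h_\pm\propto1\pm c\sigma^{-s}d\Delta/dG_0$ are in the class for small $c$, and their logarithms are at $L^2(G_0)$ distance of order $\sigma^{-s}$. With $b=u_0+5-z$,

$$\sum_kz^kp_\Delta(k)=\Big(-\frac{\partial}{\partial b}\Big)^N\Big[\tfrac12\sqrt{\pi/b}\;e^{-\sigma^2/(4b)}\Big]=O(e^{-c\sigma^2})\qquad\text{on }|z|=2 .$$

By Cauchy's estimates, $\sum_k|p_\Delta(k)|=o(1/n)$ if $A$ is large. The two-point inequality concludes the proof.

Q.E.D.

## 4 Comparison with the MLE and concluding remarks

PR (1995) compared their smooth estimator with the MLE by simulation. They used the Kolmogorov–Smirnov distance $d_{KS}$ for the mixing distribution, and also examined the fitted probabilities. For $\hat Q_B$ both comparisons can be proved.

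**PROPOSITION 4.1** *Assume H1–H3.*

*a) Let $s>1/2$. Uniformly over $\mathcal W(s,L)$,*

$$E\,d_{KS}(\hat Q_B,Q_0)\le Cm_n^{-s-1/2}=o(1/m_n),$$

*whereas $d_{KS}(\hat Q_{MLE},Q_0)\ge c/m_n$ with probability tending to one.*

*b) Under (3.1), $\sqrt n\,(p_{\hat Q_B}(k_0)-p_{n,k_0})\to0$ in probability for each fixed $k_0$. In particular, $\sqrt n\,(p_{\hat Q_B}(k_0)-q_{k_0})$ is asymptotically normal with mean zero and variance $q_{k_0}(1-q_{k_0})$.*

**Proof:** a) Expand $\mathbf 1_{[0,\theta_0]}$ in a cosine series in $t$, and stop at degree $\lfloor m_n/2\rfloor$. Uniformly in $\theta_0$, the partial sum is bounded and has $L^2$ error $O(m_n^{-1/2})$. Let $f$ correspond to it by Lemma 3.3 a). Then $\mathbf 1_{[0,\theta_0]}-E_\theta f$ is bounded and has $L^2(G_0)$ norm $O(m_n^{-1/2})$. By (3.2) and the Cauchy–Schwarz inequality,

$$d_{KS}(\hat Q_B,Q_0)\le Cm_n^{-1/2}\mathcal D_n^{1/2}+C\mathcal D_n+Cn^{(1-\delta')/2}d(p_{\hat Q_B},q).$$

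Now use (3.7) and $2s>s+1/2$.

By the gradient characterization of Lindsay (1983), the MLE is supported on the zeros of $\varphi_z$, where $z_l=n_l/(n\,p_{\hat Q_{MLE}}(Y_l))$. By Lemma 2.2 a) it has at most $2K+1\le2M_n+3$ atoms. As $Q_0$ is nonatomic, $d_{KS}(\hat Q_{MLE},Q_0)\ge1/(4M_n+6)$. Under *H1*, $M_n\le Cm_n$ with probability tending to one.

b) Let $E_n$ be the posterior expectation. Jensen's inequality and Theorem 2.3 give $nE_n\bar L_n(G)\ge\ln Z_n\ge\mathcal L_n(Q_0)-r_n$. Hence

$$nE_nKL(p_n,p_G)\le nKL(p_n,q)+w\ln B+r_n .$$

By Lemma 3.2 and *H3*,

$$E\,E_n\big[d^2(p_n,p_G)+d^2(p_G,q)\big]\le n^{-1+o(1)}.\tag{4.1}$$

For a polynomial $P$ in $\theta$, put $P_G(k)=\int Pp_\theta(k)\,dG/p_G(k)$. Integrating $P$ in (2.1), and using $\int P\,dG=\sum_kp_G(k)P_G(k)$, we obtain

$$\Big|E_n\sum_k(p_{n,k}-p_G(k))P_G(k)\Big|\le\frac{2w}{n}\|P\|_\infty.\tag{4.2}$$

Let $N=\lfloor\delta m_n\rfloor$. Choose $P$ of degree at most $N$ so that $P_{Q_0}(k)=\mathbf 1_{\{k=k_0\}}$ for $k\le N$. This is a linear system with a positive definite Gram matrix, and it implies

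$$\int\frac{P^2}{a}\,dQ_0=\frac{q_{k_0}}{a_{k_0}}\,\frac{P^{(k_0)}(0)}{k_0!}.$$

By Markov's polynomial inequality, the right side is at most $CN^{2k_0}\|P\|_\infty$. The same inequality shows that $|P|\ge\|P\|_\infty/2$ on an interval of length $cN^{-2}$, so the left side is at least $cN^{-C}\|P\|_\infty^2$. Thus $\|P\|_\infty=n^{o(1)}$.

By *H1*, $\sup_\theta\sum_{k>N}p_\theta(k)\le n^{-c\delta}$. The Cauchy–Schwarz inequality and (4.1) show that the terms $k>N$ in (4.2) contribute $o_P(n^{-1/2})$.

For $k,i\le N$ we use

$$P_G(k)-P_{Q_0}(k)=\frac1{q_k}\Big[\int Pp_\theta(k)\,d(G-Q_0)-P_G(k)(p_G(k)-q_k)\Big],\qquad\theta^ip_\theta(k)=\frac{a_k}{a_{k+i}}\,p_\theta(k+i).$$

The coefficients of $P$ are at most $C^N\|P\|_\infty$ in absolute value. The numbers $a_k/a_{k+i}$ and $1/q_k$ are at most $n^{C\delta}$, with $C$ independent of $\delta$. So for large $n$,

$$|P_G(k)-\mathbf 1_{\{k=k_0\}}|\le n^{C\delta}d(p_G,q),\qquad k\le N.$$

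By (4.1), replacing $P_G(k)$ by $\mathbf 1_{\{k=k_0\}}$ in these terms changes (4.2) by $O_P(n^{C\delta-1+o(1)})$. Choosing $C\delta<1/2$ proves b).

Q.E.D.

Part b) is the property established by Lambert, Tierney (1984) for the Poisson MLE. Under *H1–H3*, one estimator thus keeps this property, improves on the rate of the MLE for smooth mixing distributions, and has the exact minimax risk of Theorem 3.5.

The rate results require a growing precision and a true mixing density comparable to that of the prior guess. They do not cover a fixed $w$, a true support smaller than $\Theta$, or the finite mixture estimator of PR (1995). The exact constant is proved only for compact $\Theta$ and the loss of Theorem 3.5.

## A Appendix

**Proof of Lemma 2.1**

We use two classical facts. A marginal of a log-concave density is log-concave (Prékopa (1973)). If $g$ is an integrable log-concave function on $[0,\infty)$, the sequence $\int x^ig(x)\,dx/i!$, $i\ge0$, is log-concave (Borell (1973)).

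For $0\le l\le K$ let

$$C_l=\inf_{z_{l+1},\dots,z_K>0}\ E\Big[\prod_{i\le l}\frac{U_i^{n_i}}{n_i!}\ \prod_{i>l}\frac{e^{z_iU_i}}{z_i^{n_i}}\Big].$$

It suffices to prove $C_{l-1}\le e(n_l+1)C_l$. Fix $z_{l+1},\dots,z_K$ for which the expectation defining $C_l$ is finite. This holds exactly when $\sum_{i>l}z_iv_{j,i}<1$ for all $j$.

Let $W$ be the product of the factors with $i\ne l$. It is a log-concave function of $(E_1,\dots,E_J)$. By the two facts above, $b_i=E[WU_l^i]/i!$ is a finite, positive, log-concave sequence. With $\varrho=b_{n_l+1}/b_{n_l}$, we thus have $b_i\le b_{n_l}\varrho^{\,i-n_l}$ for all $i$. For $z_l=n_l/((n_l+1)\varrho)$ this gives

$$C_{l-1}\le z_l^{-n_l}\sum_ib_iz_l^i\le\frac{b_{n_l}}{(\varrho z_l)^{n_l}(1-\varrho z_l)}\le e(n_l+1)\,b_{n_l}.$$

Take the infimum over $z_{l+1},\dots,z_K$.

Q.E.D.

**Proof of Lemma 2.2**

a) The equation reads $(1-c)a(\theta)-\sum_lz_la_{Y_l}\theta^{Y_l}=0$. This nonzero power series has at most $K$ negative coefficients, hence at most $2K$ sign changes. By Descartes' rule for power series (Pólya, Szegő (1976), Part V, Chapter 1), its number of zeros in $(0,R)$ does not exceed its number of sign changes.

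b) Fix $c\in(0,1)$. By a), $\varphi_z-c$ has a constant strict sign in the interior of all but at most $2K$ of the intervals. Therefore

$$\#\{j:\sup_{I_j}\varphi_z\le c\}\ge J\,G_0(\varphi_z\le c)-2K.$$

Integrate with respect to $dc/c$ over $(1/(n+1),1)$.

Q.E.D.

**Proof of Lemma 3.2**

We have $p_{\theta'}(k)\ge p_\theta(k)\,a(\theta)/a(\theta')$ for $\theta'\ge\theta$, and $p_{\theta'}(k)\ge p_\theta(k)(\theta'/\theta)^k$ for $\theta'<\theta$.

Under *H1*, it follows that $N(\theta)$ contains $[\theta,\theta+c/n]$ if $\theta\le\rho/2$, and $[\theta e^{-1/(n(M_n+1))},\theta]$ otherwise. Under *H2*, $G_0(I)\ge c|I|^C$ for every interval $I\subset\Theta$. In the Poisson case on the half-line, $v(\theta)\le v(M_n)$ for $\theta\ge M_n$. So $N(\theta)$ contains $[\theta_1,\theta_1+1/n]$, where $\theta_1=\min(\theta,M_n)$. In both settings,

$$-\ln\eta_n\le C(\ln n+M_n).$$

Also $q_k\le Ce^{-ck}$, so $E(M_n+1)^2\le C\ln^2n$. Since $K\le M_n+1$, we get $Er_n\le C\ln^2n$.

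Finally, let $V$ be binomial with parameters $n-1$ and $q_k$. By Jensen's inequality,

$$E\Big[p_{n,k}\ln\frac{p_{n,k}}{q_k}\Big]=q_k\,E\ln\frac{1+V}{nq_k}\le q_k\ln\Big(1+\frac1{nq_k}\Big)\le\min\Big(\frac1n,\sqrt{\frac{q_k}n}\Big).$$

Summing over $k$ gives $nE\,KL(p_n,q)\le C\ln n$.

Q.E.D.

**Proof of Lemma 3.3**

a) Expand $a(z)P(x(z))=\sum_kc_kz^k$. Put $f(k)=c_k/a_k$ for $k\le k_n$, and $f(k)=0$ otherwise. Since $a\ge1$ on $\Theta$,

$$|E_\theta f-P(x(\theta))|\le\sum_{k>k_n}|c_k|\rho^k,\qquad E_\theta f^2\le\sum_{k\le k_n}\frac{c_k^2\rho^k}{a_k}.\tag{A.1}$$

We use Bernstein's bound $|P((\zeta+1/\zeta)/2)|\le|\zeta|^{\deg P}$ for $|\zeta|\ge1$.

In case (i), take $k_n=\ln n/\ln(R/\rho)$. Cauchy's estimates on the disc give

$$|c_k|\le Cn^{(1-\delta)/2}(\rho R)^{-k/2}.$$

Also $a_kR^k=n^{o(1)}$ uniformly for $k=O(\ln n)$. Hence the first sum in (A.1) is $O(n^{-\delta/2})$, the second is at most $n^{1-\delta+o(1)}$, and $|f|\le n^{1-\delta/2+o(1)}$.

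In case (ii), take $k_n=(1-\delta/2)m_n$. Cauchy's estimates on $|z|=A\rho$, with $A\ge2$, give

$$|c_k|\le a(A\rho)\,(7A)^{(1-\delta)m_n}(A\rho)^{-k}.$$

For a large fixed $A$, the first sum in (A.1) is $O(e^{-m_n})$. For $k\le k_n$, both $|c_k|$ and $\rho^k$ are at most $n^{o(1)}$, and $1/a_k\le n^{1-\delta/2+o(1)}$. This gives the other two bounds.

b) We have

$$p_\Delta(k)=\frac{a_k}{\pi}\int_0^\pi\theta(t)^k\chi(t)\cos(jt)\,dt,\qquad|p_\Delta(k)|\le Cp_{G_0}(k)\le Ca_k\rho^k.\tag{A.2}$$

In case (ii), the integral vanishes for $k<j-\deg\chi$. By the bounds in (A.2), the remaining terms of the series add up to at most $n^{-1-\delta+o(1)}$.

In case (i), $\theta(t)$ is even, periodic, analytic, and bounded by $\sqrt{\rho R}$ in the strip $|\operatorname{Im}t|<\kappa$. Shifting the contour gives $|p_\Delta(k)|\le Ca_k(\rho R)^{k/2}e^{-\kappa j}$. By *H2*, $p_{G_0}(k)\ge c\,a_k\rho^k(k+1)^{-\beta-1}$. Hence

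$$\frac{p_\Delta(k)^2}{p_{G_0}(k)}\le Ca_kR^k(k+1)^{\beta+1}n^{-1-\delta}.$$

The terms with $k\le2\ln n/\ln(R/\rho)$ therefore add up to at most $n^{-1-\delta+o(1)}$. By (A.2), the others add up to at most $n^{-2+o(1)}$.

Q.E.D.

**Proof of Lemma 3.4**

Since $s>1/2$, we can choose $b\in(0,1)$ with $b(2s-1/2)>s$. Put $J_0=m^b$ and $J_1=(1-2\delta)m$. Write $\ln h=A_1+A_2+A_3$, where the three parts contain the frequencies in $[0,J_0]$, $(J_0,J_1]$ and $(J_1,\infty)$. With $\|\cdot\|_2$ the norm of $L^2(dt/\pi)$, we have

$$\|A_1\|_\infty\le C,\quad\|A_2\|_\infty+\|A_3\|_\infty\le CJ_0^{1/2-s},\quad\|A_2\|_2\le LJ_0^{-s},\quad\|A_3\|_2\le LJ_1^{-s}.$$

Take

$$P=(1-A_2)\sum_{0\le i\le\delta m/J_0}\frac{(-A_1)^i}{i!}.$$

Its degree is at most $J_1+\delta m=(1-\delta)m$. The sum equals $e^{-A_1}+o(m^{-s})$ uniformly, and $e^{A_2}(1-A_2)=1+O(A_2^2)$. Consequently

$$1-hP=-(1+o(1))A_3+O(A_2^2)+o(m^{-s}),$$

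which tends to zero uniformly. The $L^2$ bound follows from $\|A_2^2\|_2\le CJ_0^{1/2-2s}=o(m^{-s})$.

Q.E.D.
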